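# Minimax Exponents for Ergodic Control in Sliced CDF Distances, with Applications to Step-Two Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced distances based on cumulative distribution functions (CDFs) have been proposed as objectives for ergodic control. We study how small they can be made by a bracket-generating driftless system in $\mathbb R^n$, $n\ge2$, with $m$ bounded inputs, $T$ equally spaced state samples, and fuel $L$. Over Hölder densities of order $s$ on a box that are flat where they are small, the minimax value without a fuel constraint is $T^{-(2s+n+1)/(2s+2n)}$, up to logarithms. If the system has step two, satisfies a generic Hautus-type condition, and $s\ge(n-1)/2$, then the fuel constraint adds exactly $L^{-Q/(Q-1)}$, again up to logarithms, where $Q=2n-m$. Systems that can always move in one fixed direction instead attain the sharp rate $L^{-n/(n-1)}$ for smooth compactly supported targets and long horizons. Thus the fuel exponent is $3/2$ for the unicycle and $4/3$ for the Brockett integrator.

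## I. Introduction

Ergodic control seeks a trajectory whose time statistics match a target distribution [1], [2]. Tzikas, Jamgochian, Ure, Kochenderfer, and Boyd [3] measure the mismatch by comparing the CDFs of one-dimensional projections and averaging over the direction. Their family contains the sliced Kolmogorov–Smirnov and sliced 1-Wasserstein distances. For a unicycle and a Gaussian mixture target, they observe that gradient descent makes such a distance small. This leaves open how small any controller can make it, and how the answer depends on the target and the dynamics.

*We determine the optimal exponents in the horizon $T$ and the fuel $L$ for a broad class of nonholonomic systems. Suppose the input fields and their first brackets span $\mathbb R^n$, and that at one interior point of the workspace the linearization along every nonzero input is controllable. Then, over flat Hölder targets of order $s\ge(n-1)/2$, the minimax value is*

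$$
T^{-\beta}+L^{-\alpha},\qquad \beta=\frac{2s+n+1}{2s+2n},\qquad \alpha=\frac{Q}{Q-1},\qquad Q=2n-m, \tag{1}
$$

*up to logarithmic factors. Here $m<n$ is the number of independent inputs, and $Q$ is the Hausdorff dimension of the system's sub-Riemannian metric.* The precise statement is Theorem 5.

Without a fuel constraint, the first term is the minimax rate for every bracket-generating system and every $s>0$. Its exponent increases from the classical discrepancy exponent $\frac12+\frac1{2n}$ to $1$. As a consequence of the construction, the problem posed in [3] has optimal value $T^{-1+o(1)}$.

The second term is a cost of nonholonomy that the Wasserstein distance does not detect. Every bracket-generating system can pass within distance $h$ of each point of a box using fuel $O(h^{1-n})$, by following integral curves of its input fields. In sliced distances, however, two systems related by a quadratic change of coordinates can have different exponents. The reason is an inequality (Theorem 1) showing that a sliced distance detects thin empty ellipsoids whose orientation turns with their position.

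Section II reviews related results, and Section III sets up the problem. Section IV proves the lower bounds. Section V constructs sample sets, and Section VI turns them into trajectories.

## II. Prior Work on Rates of Approximation

For $T$ equally weighted points and a nonsingular target, the Wasserstein error is at least of order $T^{-1/n}$; see [4]. For the uniform distribution on a cube, the optimal error on the worst half-space has order $T^{-1/2-1/(2n)}$ [5], [6], [7]. Lower bounds for more general measures are given in [8].

Beck and Chen [9] discovered that averaging over directions permits the much smaller error $T^{-1}\log^2T$ for uniform distributions on planar convex bodies. Chen and Travaglini [10] studied the cube in higher dimensions. *We treat nonuniform densities and find the sharp dependence of the exponent on their smoothness.*

Our construction uses the Fourier decay of polytopes [11] and averaging over lattices [12], as is familiar in lattice point problems [13]. Applying quasi-Monte Carlo rules to the components of a mixture of simple densities also appears in [14]. The flatness condition on the targets comes from Ray and Schmidt-Hieber [15].

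Ehler, Gräf, Neumayer, and Steidl [16] obtained optimal rates for approximating measures by unconstrained curves of given length in kernel discrepancies. Carlier, Figalli, Mérigot, and Wang [17] proved the comparison $W_1^n\lesssim SW_1$ on bounded sets. It implies the lower bound $L^{-n/(n-1)}$ for curves in the sliced 1-Wasserstein distance. *Our anisotropic inequality gives a polynomially larger bound for the systems in (1).* Testing against empty regions goes back to Roth [18]. The tour length that we use in the matching upper bound is familiar from traveling salesperson problems with dynamics [19].

## III. The Ergodic Control Problem

Throughout, $n\ge2$, the workspace is $W=[0,1]^n$, and $\alpha,\beta,Q$ are given by (1). We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants may depend on the system, its initial state, the distance, the parameters $s,R$ below, and any individually fixed target.

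For a finite signed measure $\omega$, let $F^q_\omega(r)=\omega\{z:q^\top z\le r\}$. The direction $q$ is uniform on the unit sphere.

**Definition 1 (Sliced CDF distance [3]).** For measures $\nu,\mu$ of equal finite mass, let
$$\Delta(\nu,\mu)=\mathbb E_q\|F^q_{\nu-\mu}\|.$$
The norm is either that of $L^p(\mathbb R)$, $1\le p\le\infty$, or $\|F\|=\int c|F|$ for a probability density $c(r)\gtrsim(1+|r|)^{-2}$.

All results hold for each of these choices. Write $\Delta_\infty$ for the case $p=\infty$, and put
$$\Delta_*(\nu,\mu)=\mathbb E_q\int |F^q_{\nu-\mu}(r)|(1+|r|)^{-2}\,dr .$$
Hölder's inequality gives $\Delta_*\lesssim\Delta$. For measures supported in a fixed bounded set, $\Delta\lesssim\Delta_\infty$. We therefore prove lower bounds for $\Delta_*$ and upper bounds for $\Delta_\infty$.

The dynamics are
$$\dot x=G(x)u,\qquad x(0)=x_0, \tag{2}$$
where $G:\mathbb R^n\to\mathbb R^{n\times m}$ is smooth. We assume that the system is *bracket generating*: the columns $g_1,\dots,g_m$ and their iterated Lie brackets span $\mathbb R^n$ everywhere. The *fuel* of a trajectory is $\int|u|\,dt$.

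**Definition 2 (Optimal value).** Let $V(T,L;\mu)$ be the infimum of
$$\Delta\Big(\frac1T\sum_{t=1}^T\delta_{x(t)},\ \mu\Big)$$
over trajectories of (2) on $[0,T]$ with $|u|\le1$ and fuel at most $L$.

As in [3], the cost depends on the states at integer times. Taking $L=T$ removes the fuel constraint.

**Definition 3 (Flat Hölder class).** Let $s>0$ and $k=\lceil s\rceil-1$. The class $\mathcal H(s,R)$ consists of the $C^k$ functions $\rho:W\to[0,R]$ such that
$$|\partial^\gamma\rho|\le R\rho^{1-|\gamma|/s}\quad(1\le|\gamma|\le k),$$
$$|\partial^\gamma\rho(z)-\partial^\gamma\rho(z')|\le R|z-z'|^{s-k}\quad(|\gamma|=k).$$
The minimax value $\mathcal V(T,L)$ is the supremum of $V(T,L;\mu)$ over probability measures with density in $\mathcal H(s,R)$.

For $s\le1$, the first condition is empty and this is the usual Hölder ball of nonnegative functions. A positive smooth density on $W$ belongs to $\mathcal H(s,R)$ for every $s$ and a suitable $R$.

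**Definition 4 (Geometry of the system).**

1. The system has *step two* if, at every point of $W$, the matrix $G$ has rank $m$ and the vectors $g_i$, $[g_i,g_j]$ span $\mathbb R^n$.
2. A point $y$ is *twisting* if $\operatorname{rank}G(y)=m<n$ and, with $A_u=\sum_i u_iDg_i(y)$,
$$\operatorname{rank}\,[A_u-\lambda I,\ G(y)]=n\qquad\text{for all }\lambda\in\mathbb R,\ u\ne0. \tag{3}$$
3. A vector $v\neq0$ is a *straight direction* if $G(x)\bar u(x)=v$ for all $x$ and some continuous $\bar u$.

Condition (3) is the Hautus test restricted to real eigenvalues. It holds if $(A_u,G(y))$ is controllable for every $u\ne0$.

### Specific Cases

- *Generic systems.* Fix $G(y)$ of rank $m<n$. Condition (3) fails exactly when $q^\top A_u=\lambda q^\top$ for some real $\lambda$ and unit vectors $u$ and $q\in\ker G(y)^\top$. These are $n$ independent linear equations in the Jacobians, while $(q,u,\lambda)$ has only $n-1$ parameters. Hence (3) holds for almost all Jacobians. If $n\le m(m+1)/2$, the step-two condition at $y$ also holds for almost all Jacobians, and it persists on a small box around $y$.
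- *Bilinear integrators.* Consider $\dot y=u$, $\dot z=y^\top Bu$ on $\mathbb R^m\times\mathbb R$, with $B\ne B^\top$. This system has step two. For $q=(-B^\top y,1)$ we have $q^\top A_u=((Bu)^\top,0)$. Every point is therefore twisting if $B$ is invertible. Otherwise, a null vector $u$ of $B$ gives the straight direction $(u,0)$. The Brockett integrator has $m=2$ and $B$ skew-symmetric, so all its points are twisting.
- *The unicycle.* Here $g_1=(\cos x_3,\sin x_3,0)$ and $g_2=(0,0,1)$ on $\mathbb R^3$. The system has step two, and $g_2$ is a straight direction.

## IV. Lower Bounds

We first express the integral of a bump function through the projected CDFs.

**Lemma 1 (Half-space representation).** Let $\varphi\in C_c^\infty(\mathbb R^n)$ be real and radial. There is a Lipschitz function $\kappa$ with $|\kappa(t)|\lesssim(1+|t|)^{-n-1}$ such that
$$\int\varphi(\Sigma^{-1}(z-y))\,d\omega(z)=\det\Sigma\ \,\mathbb E_q\int w^{-n-1}\kappa\Big(\frac{r-q^\top y}{w}\Big)F^q_\omega(r)\,dr \tag{4}$$
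for all $y$, all symmetric positive definite $\Sigma$, and all $\omega$ of total mass zero. Here $w=|\Sigma q|$.

*Proof.* Regard $\hat\varphi$ as an even function of one variable. Fourier inversion in polar coordinates gives
$$\varphi(\Sigma^{-1}(z-y))=\det\Sigma\ \mathbb E_q\Big[w^{-n}K\Big(\frac{q^\top(z-y)}w\Big)\Big],\qquad K(t)=c_n\int_{\mathbb R}|\tau|^{n-1}\hat\varphi(\tau)e^{2\pi i\tau t}d\tau .$$
Integrate against $\omega$, integrate by parts in $r=q^\top z$, and set $\kappa=-K'$. The function $\tau|\tau|^{n-1}\hat\varphi(\tau)$ decreases rapidly, and its derivative of order $n+1$ is a finite measure. This gives both properties of $\kappa$. ∎

From now on, $\varphi=\varphi_0^{\lceil s\rceil}$, where $\varphi_0\not\equiv0$ is smooth and radial, takes values in $[0,1]$, and is supported in the open unit ball. Then $|\partial^\gamma\varphi|\lesssim\varphi^{1-|\gamma|/s}$ for $|\gamma|\le k$.

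### A. The Fuel

For $0<\varepsilon\le1$, define
$$\Sigma_y=\big(\varepsilon^2G(y)G(y)^\top+\varepsilon^4I\big)^{1/2},\qquad \mathcal E_y=\{y+\Sigma_yv:|v|\le1\}. \tag{5}$$
Near a point where $G$ has rank $m$, this ellipsoid has $m$ axes of order $\varepsilon$ and $n-m$ axes of order $\varepsilon^2$. Thus $\det\Sigma_y\asymp\varepsilon^Q$.

**Theorem 1 (Ellipsoid inequality).** Let $U$ be a sufficiently small ball centered at a twisting point $y_0$. Uniformly in $\varepsilon$ and in the probability measures $\nu,\mu$,
$$\int_U\Big|\int\varphi(\Sigma_y^{-1}(z-y))\,d(\nu-\mu)(z)\Big|\,dy\lesssim\Delta_*(\nu,\mu). \tag{6}$$
If $\Sigma_y$ is replaced by $\varepsilon I$, then (6) holds for every fixed ball $U$.

*Proof.* Here $w=\varepsilon(|G(y)^\top q|^2+\varepsilon^2)^{1/2}$. By Lemma 1, it suffices to show
$$H(q,r):=\int_Uw^{-n-1}\Big(1+\frac{|r-q^\top y|}w\Big)^{-2}dy\lesssim\varepsilon^{-Q}(1+|r|)^{-2}.$$
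Put $r_0=2+2\sup_U|y|$. For $|r|\ge r_0$ the integrand is comparable to $w^{1-n}r^{-2}$, so $H(q,r)\lesssim r^{-2}H(q,r_0)$. We thus only need $H\lesssim\varepsilon^{-Q}$. By compactness of the sphere, it is enough to prove this for $q$ near a given $q_0$, shrinking $U$ if necessary.

Suppose first that $G(y_0)^\top q_0\ne0$. Then $w\asymp\varepsilon$. Integrating in the direction $q$ gives $H\lesssim\varepsilon^{-n}\le\varepsilon^{-Q}$.

Suppose next that $G(y_0)^\top q_0=0$, and consider
$$\Psi_q(y)=(q^\top y,\ G(y)^\top q)\in\mathbb R\times\mathbb R^m .$$
The rows of $D\Psi_{q_0}(y_0)$ are $q_0^\top$ and $q_0^\top Dg_i(y_0)$, $1\le i\le m$. They are independent by (3). Append $n-m-1$ linear coordinates to make the derivative invertible. For $q$ near $q_0$ and $U$ small, the resulting map is injective on $U$ and its Jacobian determinant is bounded away from zero. Hence $\Psi_q$ sends Lebesgue measure on $U$ to a measure with uniformly bounded density.

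Write $(a,v)=\Psi_q(y)$, so that $w$ depends only on $v$. Then
$$H\lesssim\int_{\mathbb R^m}\int_{\mathbb R}w^{-n-1}\Big(1+\frac{|r-a|}w\Big)^{-2}da\,dv=2\varepsilon^{-n}\int_{\mathbb R^m}\frac{dv}{(|v|^2+\varepsilon^2)^{n/2}}\asymp\varepsilon^{m-2n}.$$
The last integral converges because $m<n$.

For $\Sigma_y=\varepsilon I$, we have $w=\varepsilon$ and $\det\Sigma_y=\varepsilon^n$, and the computation of the first case applies. ∎

**Theorem 2 (Fuel lower bound).** Suppose $\mu$ has a density bounded away from zero near $y_0$. Let $\nu$ be any probability measure carried by a trajectory of (2) with fuel at most $L$, where $L\ge1$. Then $\Delta(\nu,\mu)\gtrsim L^{-n/(n-1)}$. If $y_0$ is twisting, then
$$\Delta(\nu,\mu)\gtrsim L^{-Q/(Q-1)}.$$

*Proof.* Suppose $y_0$ is twisting. Take $U$ as in Theorem 1, so small that the density is bounded below on a neighborhood of its closure. Let $\varepsilon$ be small, and cut the trajectory into at most $2L/\varepsilon$ arcs of fuel at most $\varepsilon$.

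Consider an arc that meets some $\mathcal E_y$ with $y\in U$, and fix a point $z_0$ on it. The arc stays in a fixed neighborhood of $U$, where $G$ is bounded and Lipschitz. Each of its points therefore satisfies
$$z-z_0=G(z_0)v+O(\varepsilon^2),\qquad |v|\le\varepsilon.$$
The set $\mathcal E_y-y$ is the image of the unit ball of $\mathbb R^{m+n}$ under $[\varepsilon G(y),\varepsilon^2I]$. So $z\in\mathcal E_y$ implies $z-y=G(y)v'+O(\varepsilon^2)$ with $|v'|\le\varepsilon$. It follows that $|y-z_0|\lesssim\varepsilon$, and then
$$y-z_0=G(z_0)(v-v')+O(\varepsilon^2).$$
The centers $y\in U$ whose ellipsoids meet this arc thus have volume $O(\varepsilon^m\varepsilon^{2(n-m)})=O(\varepsilon^Q)$.

Summing over the arcs gives volume $O(L\varepsilon^{Q-1})$. Choose $\varepsilon=cL^{-1/(Q-1)}$ with $c$ small. Then $\nu(\mathcal E_y)=0$ on at least half of $U$. For these $y$, the inner integral in (6) has magnitude $\gtrsim\varepsilon^Q$. Theorem 1 gives $\Delta_*\gtrsim\varepsilon^Q$.

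For the first assertion, use balls of radius $\varepsilon$. Each arc now excludes volume $O(\varepsilon^n)$, and the same argument applies with $n$ in place of $Q$. ∎

Theorem 2 places no restriction on the weights, the horizon, or the speed. In particular, it also covers continuous-time occupation measures.

### B. The Horizon

**Theorem 3 (Horizon lower bound).** There is $R_0=R_0(n,s)\ge1$ with the following property. For every large $T$, some probability measure $\mu$ with density in $\mathcal H(s,R_0)$ satisfies
$$\Delta(\nu,\mu)\gtrsim T^{-\beta}(\log T)^{-1/2}$$
for every average $\nu$ of $T$ point masses.

*Proof.* Let $\eta>0$ be a small constant, chosen below. Divide $W'=[0,1/4]^n$ into $N$ cubes of side $2\delta$ with centers $y_i$, where $\eta/2\le T\delta^{s+n}\le\eta$. For $\xi\in\{0,1\}^N$, let $\mu_\xi$ have density
$$\rho_\xi(z)=\delta^s\sum_{i=1}^N\xi_i\,\varphi\Big(\frac{z-y_i}\delta\Big)+c_\xi\,\varphi(4z-3\cdot\mathbf 1),$$
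where $c_\xi$ normalizes the mass. The bumps have disjoint supports and $c_\xi\asymp1$. All these densities therefore lie in one class $\mathcal H(s,R_0)$.

*Step 1: most small balls are empty.* We may assume $\Delta_*(\nu,\mu_\xi)\le\delta^s$, since otherwise the claimed bound holds. Apply Lemma 1 to a fixed radial cutoff that equals $1$ on $W'$ and vanishes on $[1/2,1]^n$. This gives $\nu(W')\lesssim\delta^s$. Hence $W'$ contains at most $C\eta N$ of the points, with $C$ independent of $\eta$. The set $E$ of indices whose open balls $B(y_i,\delta)$ contain no point satisfies
$$|E|\ge(1-C\eta)N\ge N/2. \tag{7}$$

*Step 2: admissible tests.* Fix any index set $E$ satisfying (7). Let $\mathcal K_E$ be the set of $a\in[-1,1]^E$ such that, for all $q$ and $r$,
$$\Big|\sum_{i\in E}a_i\,\kappa\Big(\frac{r-q^\top y_i}\delta\Big)\Big|\le C_1\,\delta^{-(n-1)/2}\sqrt{\log(1/\delta)}\,(1+|r|)^{-2}. \tag{8}$$
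For $|r|>2\sqrt n$, the left side is $O(N\delta^{n+1}|r|^{-n-1})$, so (8) is automatic.

Every slab of width $\delta$ contains $O(\delta^{1-n})$ centers. The sum of the squares of the values of $\kappa$ in (8) is therefore $O(\delta^{1-n})$. The sum in (8) is also Lipschitz in $(q,r)$ with constant $O(N/\delta)$. Apply Hoeffding's inequality on a net of $\delta^{-O(1)}$ pairs with $|r|\le2\sqrt n$. For $C_1$ large, a uniform random sign vector belongs to $\mathcal K_E$ with probability at least $3/4$.

*Step 3: one target works for every $E$.* Choose $\xi$ uniformly, and put
$$Z_E(\xi)=\max_{a\in\mathcal K_E}\sum_{i\in E}a_i\xi_i\ \ge 0.$$
With probability at least $1/2$, the vector $(2\xi_i-1)_{i\in E}$ belongs to $\mathcal K_E$ and $\sum_E\xi_i\ge N/8$. Thus $\mathbb EZ_E\ge N/16$.

Changing one $\xi_i$ changes $Z_E$ by at most $1$. The bounded differences inequality gives
$$\mathbb P(Z_E<N/32)\le e^{-N/512}.$$
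For $\eta$ small, at most $e^{N/1024}$ sets satisfy (7). We can therefore fix $\xi$ such that $Z_E\ge N/32$ for all of them.

*Step 4: testing.* Given $\nu$, take $E$ from Step 1 and a maximizer $a$ for $Z_E$. The function $f=\sum_Ea_i\varphi((\cdot-y_i)/\delta)$ vanishes at every atom of $\nu$. By (4) and (8),
$$\delta^s\lesssim\delta^{s+n}\|\varphi\|_2^2\,Z_E=\int f\,d(\mu_\xi-\nu)\lesssim\delta^{-(n+1)/2}\sqrt{\log(1/\delta)}\ \Delta_*(\nu,\mu_\xi).$$
Since $\delta^{s+(n+1)/2}\asymp T^{-\beta}$, the result follows. ∎

## V. A Sampling Construction

A trajectory can only assign weights that are multiples of $1/T$. We meet this constraint by writing the target as a positive combination of polynomial densities, plus a small remainder. Each of these densities is a piecewise linear image of a uniform distribution in a higher dimension, where lattices are available.

Let $D=(k+1)n$, and split the coordinates of $[0,1)^D$ into $n$ blocks of length $k+1$. For $j\in\{0,\dots,k\}^n$, let $\Phi_j:[0,1)^D\to W$ select the $(j_i+1)$-th smallest entry of block $i$. The image of Lebesgue measure under $\Phi_j$ has the Bernstein density
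$$b_j(z)=\prod_{i=1}^n(k+1)\binom k{j_i}z_i^{j_i}(1-z_i)^{k-j_i}.$$
For a cube $I$, let $b_{I,j}$ be the corresponding probability density on $I$.

**Lemma 2 (Sampling the Bernstein densities).** For every integer $M\ge1$, there are an $M$-point set $P_M\subset[0,1)^D$ and a function $S_M$ with $\mathbb E_qS_M(q)\lesssim\log^D(2M)$ such that
$$\Big|\#\{p\in P_M:q^\top\Phi_j(\{p+\theta\})\le r\}-M\int_{q^\top z\le r}b_j\Big|\le S_M(q)$$
for all $q,r,j$ and all shifts $\theta$. Here $\{p+\theta\}$ is the coordinatewise fractional part.

*Proof.* Split $[0,1)^D$ according to the integer part of $p+\theta$ and the ordering of $\{p+\theta\}$ within each block, breaking ties by index. The region being counted becomes a disjoint union of $O(1)$ polytopes, defined by strict or weak inequalities. Their unit normals belong to a list $\mathcal A(q)$ of bounded length that depends only on $q$ and includes the signed coordinate vectors. It suffices to bound the counting error uniformly over such polytopes.

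Let $P\subset[-1,2]^D$ have normals in $\mathcal A(q)$. For a face $\Gamma$ with direction space $Y$ and surface measure $\sigma_\Gamma$, the divergence theorem gives
$$2\pi|\operatorname{proj}_Y\zeta|\,|\hat\sigma_\Gamma(\zeta)|\le\sum_{\Gamma'\text{ facet of }\Gamma}|\hat\sigma_{\Gamma'}(\zeta)|.$$
Iterate this while the projection has norm at least $1$, and then use $|\hat\sigma_\Gamma|\lesssim1$. We obtain
$$|\hat{\mathbb 1}_P(\zeta)|\lesssim\sum_{Y_1\subset\dots\subset Y_D}\ \prod_{i=1}^D(1+|\operatorname{proj}_{Y_i}\zeta|)^{-1}. \tag{9}$$
The sum is over the $O(1)$ complete flags formed by intersections of hyperplanes with normals in $\mathcal A(q)$. In an orthonormal basis adapted to a flag, its product is at most $\prod_i(1+|\zeta_i|)^{-1}$.

Fix a smooth probability density $\chi$ supported in the open unit ball, and set
$$f_q(\zeta)=|\hat\chi(\zeta/M)|\sup_P|\hat{\mathbb 1}_P(\zeta)|.$$
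By (9), $\int f_q\lesssim\log^D(2M)$, uniformly in $q$.

Given $P\subset[0,1]^D$, move its defining hyperplanes inward or outward by $1/M$. This changes its volume by $O(1/M)$. After convolution with $M^D\chi(M\cdot)$, the two resulting indicators bound $\mathbb 1_P$ from below and above. For a lattice $\Lambda$ of covolume $1/M$, Poisson summation therefore gives
$$|\#(\Lambda\cap P)-M\operatorname{vol}P|\le C+M\sum_{\zeta\in\Lambda^*\setminus0}f_q(\zeta). \tag{10}$$

Siegel's mean value theorem [12] states that, for $D\ge2$, a Haar-random lattice $\Lambda^*$ of covolume $M$ satisfies $\mathbb E\sum_{\Lambda^*\setminus0}f=M^{-1}\int f$ for every nonnegative Borel $f$. Apply it to $f=\mathbb E_qf_q$. For some lattice, the average of the right side of (10) over $q$ is $O(\log^D(2M))$.

Finally, add or delete points of $\Lambda\cap[0,1)^D$ to obtain exactly $M$. The number of changes is bounded by (10) applied to the whole cube. ∎

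We call a dyadic subcube of $W$ of side $2^{-\ell}$ a cube of level $\ell$.

**Lemma 3 (Positive decomposition).** Let $\rho\in\mathcal H(s,R)$ and $J\ge0$. Almost everywhere,
$$\rho=\sum_{\ell=0}^J\ \sum_{I\text{ of level }\ell}\ \sum_jc_{I,j}\,b_{I,j}+\rho_J,$$
where $0\le c_{I,j}\lesssim2^{-\ell(s+n)}$ and $0\le\rho_J\lesssim2^{-Js}$.

*Proof.* The $b_j$ form a basis for the polynomials of degree at most $k$ in each variable, and the constant $1$ has positive coefficients. Thus any such polynomial whose relative uniform distance from a positive constant on $I$ is small enough has nonnegative coefficients in the basis $b_{I,j}$. The coefficients sum to its integral over $I$.

Let $I$ have side $\delta$ and center $z_I$. Let $\pi_I$ be the Taylor polynomial of $\rho$ of degree $k$ at $z_I$. On $I$,
$$|\rho-\pi_I|\le C_0\delta^s,\qquad|\pi_I-\rho(z_I)|\le C_0\sum_{i=1}^k\rho(z_I)^{1-i/s}\delta^i. \tag{11}$$
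Take a large constant $A\ge C_0$ and put $p_I=\pi_I-A\delta^s$. Then $0\le\rho-p_I\lesssim\delta^s$ on $I$.

Call $I$ *active* if $\rho(z_I)\ge A^2\delta^s$ or its parent is active. By (11), $\rho\lesssim\delta^s$ on an inactive cube. For an active cube, define a polynomial $f_I$ on $I$ as follows.

- If its parent $I'$ is active, set $f_I=p_I-p_{I'}$. This differs from the constant $A(2^s-1)\delta^s$ by at most $C_0(1+2^s)\delta^s$.
- Otherwise, set $f_I=p_I$. This differs from $\rho(z_I)$ by at most $(C_0kA^{-2/s}+A^{-1})\rho(z_I)$. Also $f_I\le\rho\lesssim\delta^s$, because $I=W$ or its parent is inactive.

For $A$ large, the coefficients of $f_I$ are nonnegative and $O(\delta^{s+n})$ in both cases. Use them as the $c_{I,j}$, and use zero for inactive cubes. On a cube $I$ of level $J$, the sum telescopes to $p_I$ if $I$ is active and is zero otherwise. The bounds on $\rho_J$ follow. ∎

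**Theorem 4 (Sampling with few distinct sites).** Let $\mu$ have density in $\mathcal H(s,R)$ and total mass in $T^{-1}\mathbb Z$. Let $J\ge0$ be an integer with $2^{J(s+n)}\le T$, and put
$$e_J=2^{-J(s+(n+1)/2)}.$$
There is a nonnegative measure $\nu$ on $W$ of the same mass, consisting of atoms with masses in $T^{-1}\mathbb Z$, such that
$$\Delta_\infty(\nu,\mu)\lesssim(J+1)^{D+2}e_J.$$
If $s\ge(n-1)/2$, it has $O((J+1)/e_J)$ distinct atoms.

*Proof.* For $0\le\ell\le J$, let $w_\ell$ be the largest multiple of $1/T$ not exceeding $e_J2^{-\ell(n-1)/2}$. That number is at least $2^{-J(s+n)}\ge1/T$, so
$$w_\ell\asymp e_J2^{-\ell(n-1)/2},\qquad w_J\asymp2^{-J(s+n)}.$$

*Step 1: the polynomial terms.* Apply Lemma 3, and round each level-$\ell$ coefficient down to a multiple of $w_\ell$. Add the discarded parts to the remainder. The new remainder is nonnegative, and its density is at most a constant times
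$$2^{-Js}+\sum_{\ell\le J}w_\ell2^{\ell n}\lesssim2^{-Js}.$$
Expand each integer $\lfloor c_{I,j}/w_\ell\rfloor$ in binary. There are $O(J+1)$ digits. For each power $2^i$ that occurs, shift $P_{2^i}$ by an independent uniform vector modulo $1$. Apply $\Phi_j$, rescale to $I$, and give each point mass $w_\ell$.

*Step 2: the remainder.* Process the cubes from level $J$ to level $0$. In each cube, remove a scalar multiple of the measure still remaining there, with mass the largest possible multiple of $w_J$. The mass left in the cube is then less than $w_J$. Consequently the mass removed is $n_Iw_J$ with $n_I=O(1)$ at every level. Replace it by $n_I$ independent samples from its normalized distribution, each of mass $w_J$.

The mass left at the end is a multiple of $1/T$ and is less than $w_J\le e_J$. Put it at one point. This defines $\nu$.

*Step 3: the error.* Apart from that last replacement, $\nu-\mu=\sum_I\omega_I$, where $\omega_I$ collects the sampling errors assigned to $I$. These measures are independent and have expectation zero. Each has total mass zero and is supported in the closure of $I$. By Lemma 2, at level $\ell$,
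$$|F^q_{\omega_I}(r)|\lesssim w_\ell S(q),\qquad S=1+\sum_{0\le i\le C(J+1)}S_{2^i},\qquad\mathbb E_qS\lesssim(J+1)^{D+1}.$$
Moreover, $F^q_{\omega_I}(r)=0$ unless the hyperplane $q^\top z=r$ meets the closure of $I$. A hyperplane meets $O(2^{\ell(n-1)})$ cubes of level $\ell$. For fixed $q,r$, the squares of the bounds on the contributing terms therefore sum to
$$O\Big(S(q)^2\sum_{\ell\le J}2^{\ell(n-1)}w_\ell^2\Big)=O\big((J+1)e_J^2S(q)^2\big).$$

The function $F^q_\mu$ is uniformly Lipschitz, and $F^q_\nu$ is monotone. Up to an error $O(e_J)$, we can thus take the supremum over $r$ on a grid of $O(1/e_J)$ points. Hoeffding's inequality gives
$$\mathbb E\sup_r|F^q_{\nu-\mu}(r)|\lesssim(J+1)e_JS(q).$$
Average over $q$ and choose a realization no worse than the mean.

*Step 4: the number of sites.* The polynomial terms of level $\ell$ have total mass $O(2^{-\ell s})$. They use $O(e_J^{-1}2^{-\ell(s-(n-1)/2)})$ atoms. The remainder obeys the same bound with $\ell=J$. If $s\ge(n-1)/2$, the total is $O((J+1)/e_J)$. ∎

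## VI. Ergodic Control

Let $d_G(y,z)$ be the infimum of the fuel needed to join $y$ to $z$. We use two standard facts.

First, by the Chow–Rashevskii theorem [20], $d_G$ is a finite metric that induces the usual topology. By compactness, any two points of a fixed compact set can then be joined with bounded fuel inside a fixed bounded set.

Second, for a step-two system, the ball-box theorem [21] states that the $d_G$-ball of small radius $\varepsilon$ has volume $\asymp\varepsilon^Q$, uniformly over centers in $W$.

**Theorem 5 (Minimax rates).** Let the system be bracket generating, and let $s>0$ and $R\ge R_0(n,s)$.

(a) For all large $T$,
$$\frac{T^{-\beta}}{\sqrt{\log T}}\lesssim\mathcal V(T,T)\lesssim T^{-\beta}(\log T)^{D+2}.$$

(b) Suppose also that the system has step two, that some interior point of $W$ is twisting, and that $s\ge(n-1)/2$. For all large $L$ and all $T\ge L$,
$$\frac{T^{-\beta}}{\sqrt{\log T}}+L^{-\alpha}\ \lesssim\ \mathcal V(T,L)\ \lesssim\ \big(T^{-\beta}+L^{-\alpha}\big)(\log L)^{D+3}.$$

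*Proof.* The lower bounds follow from Theorem 3 and from Theorem 2 applied to the uniform distribution on $W$.

For the upper bounds, we realize the measure $\nu$ of Theorem 4 by a trajectory. Partition $W$ into $O(1)$ sets of sufficiently small $d_G$-diameter. Two points of one set can be joined in one time step, with $|u|\le1$ and fuel at most twice their distance. Visit the atoms one set at a time. At an atom $z$, hold $u=0$ until it has been sampled $T\nu(\{z\})$ times.

The transfers from $x_0$ and between the sets use $O(1)$ additional steps and $O(1)$ fuel. Stop at time $T$. The resulting samples lie in a fixed bounded set, and only $O(1)$ of them differ from those prescribed by $\nu$. The additional error is $O(1/T)$.

For (a), take the largest $J$ with $2^{J(s+n)}\le T$. Then $e_J\asymp T^{-\beta}$, and Theorem 4 gives the claim.

For (b), we also bound the fuel. By the ball-box theorem and volume comparison, any $i\ge2$ points of $W$ include two at distance $O(i^{-1/Q})$. Delete one of them, order the others inductively, and reinsert it next to its neighbor. By the triangle inequality, any $N$ points can be ordered with total length
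$$O\Big(\sum_{i\le N}i^{-1/Q}\Big)=O(N^{1/\alpha}).$$
Use this ordering within each set of the partition.

Now take the largest $J$ such that
$$2^{J(s+n)}\le T\qquad\text{and}\qquad(J+1)/e_J\le cL^\alpha .$$
For $c$ small and $L$ large, the trajectory has fuel at most $L$. We have $J\lesssim\log L$, and maximality gives $e_J\lesssim T^{-\beta}+L^{-\alpha}\log L$. Theorem 4 completes the proof. ∎

For example, the Brockett integrator with Lipschitz targets has minimax value $T^{-3/4}+L^{-4/3}$, up to logarithms. We next show that the fuel exponent for smooth targets changes when the system has a straight direction.

**Theorem 6 (Systems with a straight direction).** Suppose the system is bracket generating and has a straight direction. Let $\mu$ be a probability measure with density $\rho\in C_c^\infty(\mathbb R^n)$. For all large $L$ and all $T\ge L^3$,
$$V(T,L;\mu)\asymp L^{-n/(n-1)}.$$

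*Proof.* The lower bound is Theorem 2. For the upper bound, rotate the coordinates so that the straight direction is the last axis. For small $h$, define the probability measure
$$\nu=Z^{-1}h^{n-1}\sum_{j\in\mathbb Z^{n-1}}\delta_{hj}\otimes\rho(hj,t)\,dt .$$
Put $E(\zeta)=\sum_{j\ne0}\hat\rho(\zeta+(j,0)/h)$. Poisson summation gives
$$Z=1+E(0),\qquad\hat\nu-\hat\mu=Z^{-1}\big(E-E(0)\hat\rho\big).$$
Esseen's smoothing inequality bounds $\sup_r|F^q_{\nu-\mu}(r)|$ by a constant times $\int|\hat\nu(\tau q)-\hat\mu(\tau q)|\,d\tau/|\tau|$. Averaging over $q$,
$$\Delta_\infty(\nu,\mu)\lesssim\int_{\mathbb R^n}\frac{|E(\zeta)-E(0)\hat\rho(\zeta)|}{|\zeta|^n}\,d\zeta .$$

On $|\zeta|\le1/(2h)$, both $E$ and its gradient are $O(h^{n+1})$, and the numerator vanishes at zero. This region contributes $O(h^{n+1}\log(1/h))$. On its complement, the term $E(0)\hat\rho$ contributes $O(h^{n+1})$. By the rapid decay of $\hat\rho$, the $j$-th term of $E$ contributes $O(h^n|j|^{-n})$. These bounds are summable over $\mathbb Z^{n-1}\setminus0$, so $\Delta_\infty(\nu,\mu)\lesssim h^n$.

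The measure $\nu$ is carried by $O(h^{1-n})$ bounded segments. Each can be traversed, and joined to the next, with $O(1)$ fuel. On each segment, place atoms of mass $1/T$ at successive increments of $1/T$ in cumulative mass. A half-space meets a segment in an interval, so the error is $O(1/T)$ per segment.

Visit the atoms in order with $|u|\le1$, stopping or waiting as needed to end at time $T$. The transfers and long gaps require $O(h^{1-n})$ additional steps. The trajectory thus has fuel $O(h^{1-n})$ and error $O(h^n+h^{1-n}/T)$. Choose $h=CL^{-1/(n-1)}$ with $C$ large, and note that $L/T\le L^{-2}\le L^{-n/(n-1)}$. ∎

A normalized copy of $\varphi$, rescaled into $W$, is covered by Theorems 2, 5, and 6 when $s\ge(n-1)/2$. For this target and long horizons, the bilinear integrators of Section III obey a dichotomy. The fuel exponent is $(n+1)/n$ if $B$ is invertible and $n/(n-1)$ otherwise. The change of coordinates $z\mapsto z+\frac12y^\top Sy$ adds a symmetric matrix $S$ to $B$, and so can change the exponent.

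We finish with the targets used in [3].

**Corollary 1 (Gaussian mixtures).** Fix $\eta>0$.

(a) Let the system be as in Theorem 5(b). Let $\mu$ have a positive smooth density on $W$, such as a nondegenerate Gaussian mixture conditioned on $W$. For large $L\le T$,
$$T^{-1}+L^{-\alpha}\lesssim V(T,L;\mu)\lesssim_\eta T^{-1+\eta}+L^{-\alpha+\eta}.$$

(b) Consider the discrete-time unicycle of [3], with unconstrained inputs and a finite nondegenerate Gaussian mixture as its planar position target. The optimal value of $\Delta$ over trajectories with $T$ position samples lies between $c\,T^{-1}$ and $C_\eta T^{-1+\eta}$.

*Proof.* An empirical CDF takes values in $T^{-1}\mathbb Z$. The set of $r$ for which $TF^q_\mu(r)$ is at distance at least $1/4$ from $\mathbb Z$ has probability $1/2$ under the projected target. The projected targets are uniformly tight and have uniformly bounded densities. This set therefore has length $\gtrsim1$ within a fixed interval, which gives $\Delta_*\gtrsim1/T$ in both parts.

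The remaining bounds in (a) follow from Theorem 2 and from Theorem 5 with $s$ large.

For (b), each derivative of the mixture density $\rho$ is bounded by a polynomial times $\rho$, and $\rho$ has Gaussian decay. Its restrictions to unit squares thus belong, after translation, to one class $\mathcal H(s,R)$ for each $s$. This class is closed under multiplication by numbers in $[0,1]$.

Take the $O(\log^2T)$ grid squares within distance $\log T$ of the origin. Scale the mass of each down to the nearest multiple of $1/T$, and apply Theorem 4 with the largest admissible $J$. Place the unused mass at the origin. The Gaussian tail is negligible, so the total error is $T^{-\beta}(\log T)^{O(1)}$.

After an initial step, the unicycle can visit any prescribed sequence of positions: it sets its heading one step ahead and then chooses the speed. The initial step costs $O(T^{-1}\log T)$. Taking $s$ large completes the proof. ∎

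## VII. Conclusion

For flat Hölder targets, we found the minimax horizon exponent of sliced ergodic control for all bracket-generating driftless systems. For step-two systems with a twisting point and $s\ge(n-1)/2$, we found the joint dependence on horizon and fuel. Both results are sharp up to logarithms.

Several cases remain open. We do not determine the fuel exponent for general systems of higher step, or for systems with neither a twisting point nor a straight direction. The horizon lower bound uses targets with regions of low density, and we do not prove it under a fixed positive lower bound on the density. Finally, the upper bounds concern sampled states and come from a construction. Whether gradient descent attains them is a separate question.
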